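\documentclass[11pt,a4paper]{article}
\usepackage[american]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TQ}{T_{\mathrm{Q}}}
\newcommand{\TC}{T_{\mathrm{Cl}}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Rot}{Rot}

\begin{document}

\begin{center}
{\Large\textbf{Minimal control time of a quantum particle with spin:\\ a speed-up that survives the classical limit.}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{0.85\textwidth}
\section*{\textsf{Abstract}}
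\small
We determine the minimal time for approximate transfer between any two states of a spin-$\frac12$ particle in static Rashba and Zeeman fields on $\R^3$. The control is a four-parameter electric potential of unrestricted amplitude. If the smooth Rashba field is not identically zero, the quantum and the classical minimal times both vanish. Otherwise, the quantum minimal time is independent of $\hbar$ and is given by an explicit convex problem for the mean spin. It can be strictly shorter than the time predicted by the deterministic classical model. The classical time is at most $\pi/2$ times the quantum time plus eight Larmor periods of the strongest field, and the factor $\pi/2$ is sharp. For a spin flip in a strong bias field, the two times are asymptotically determined by the circumradius and by the perimeter of one planar convex set.
\end{minipage}
\end{center}

\section{Introduction}

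The electric manipulation of a single spin is a basic operation in spintronics and in semiconductor quantum computing. An electric potential does not act on the spin directly. It moves the particle, and the motion is converted into a spin rotation by the spin-orbit coupling \cite{Nowack} or by a nonuniform magnetic field \cite{Tokura,Pioro}. Since coherence times are finite, it is important to know how fast this can be done.

Morandi \cite{Morandi} formulated an optimal control problem for this system and studied its classical limit. For coherent initial states and potentials with uniformly bounded derivatives, the limit is a control problem for a point particle carrying a precessing unit vector. We ask whether this deterministic model also predicts the \emph{minimal time} of a transfer, when the amplitude of the potential is not restricted.

We answer the question for static fields and for approximate transfers, using a uniform electric field and one gate electrode as controls. In the presence of the Rashba interaction the answer is positive, because both minimal times are zero. The reason is a rigidity property: every nonzero smooth Rashba field on $\R^3$ has full holonomy. With the Zeeman interaction alone the answer is in general negative. The classical spin $d$ obeys a constraint $(d,\dot d)\in\Gamma$, and we prove that the quantum problem is equivalent, for every $\hbar>0$, to the constraint $(d,\dot d)\in\conv\Gamma$. The convex hull is taken jointly in the spin and in its velocity. It opens shortcuts through the interior of the Bloch ball, along which the spin is entangled with the position. Our main result measures the gain: up to a bounded number of Larmor periods, the largest possible speed-up is exactly $\pi/2$. The amplitudes we use depend on $\hbar$ and on the accuracy, so there is no conflict with \cite{Morandi}.

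For particles without spin, the minimal time is known to be positive for certain classes of potentials \cite{BCT,BBS}. Beauchard and Pozzoli \cite{BP1} proved that it vanishes for the controls used here, with a Gaussian gate, building on the control of phases of \cite{DN,DP}. Equations with a magnetic drift are studied in \cite{Pozzoli}. We borrow the generation of phases and gradient flows from \cite{BP1}, and the contraction of time by dilations from \cite{BP2}. The description of spin-orbit coupling as an $SU(2)$ connection, and the use of its holonomy to rotate spins, are well known \cite{FS,SanJose}.

In finite dimension, the elimination of fast controls from time-optimal problems was developed in \cite{KBG}, and bipartite systems with fast controls on both factors are treated in \cite{Malvetti}. In our Zeeman problem only the orbital factor is fast. The idea that the reduced state of the other factor then obeys a convex problem comes from quantum query complexity \cite{BSS}. On the classical side, Boscain and Mason \cite{BM} studied the time-optimal problem for a field ranging over a segment. There, $\pi/2$ is the asymptotic ratio between the flip times for a linearly and a circularly polarized drive. Switching between two fields by means of an auxiliary qubit is studied in \cite{AC}. A coherent controller is known to outperform measurement-based feedback under a bound on the coupling \cite{JWW}, and the mechanism of our simplest example is a resonant exchange of Hartmann--Hahn type \cite{HH}. To our knowledge, the exact minimal time for the Hamiltonian of \cite{Morandi} and its sharp comparison with the classical time are new.

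\section{Quantum dynamics with fast controls}\label{Sec_dyn}

On $L^2(\R^3,\C^2)$ we consider the Hamiltonian of \cite{Morandi},
\begin{align*}
H_u=\mathrm{Op}\left(\frac{p^2}{2m}+U(x,u)+\hbar\,\big(p\wedge K(x)-B(x)\big)\cdot\sigma\right),
\end{align*}
where $\mathrm{Op}$ is the Weyl quantization and $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ are the Pauli matrices. We write $\sigma_0$ for the identity matrix. The controlled potential is
\begin{align*}
U(x,u)=U_0(x)+u_1x_1+u_2x_2+u_3x_3+u_4W(x),\qquad u\in\R^4 .
\end{align*}
A control is a piecewise constant function $u:[0,T]\to\R^4$, with no bound on its values. The following assumption holds throughout.
\begin{itemize}
\item[AS:] \emph{Assumption on the fields.} The fields are real and independent of time, with $B\in W^{1,\infty}(\R^3)^3$, $K\in C_b^\infty(\R^3)^3$ and $U_0,W\in C_b^\infty(\R^3)$. The gate potential $W$ belongs to $L^2$, and its Fourier transform is nonzero almost everywhere.
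\end{itemize}
For example, $W$ may be a Gaussian or any nonzero function in $C_0^\infty$.

\begin{lemma}
For every $u\in\R^4$, $H_u$ is essentially self-adjoint on $\cD\doteq C_0^\infty(\R^3,\C^2)$.
\end{lemma}
\begin{proof}
We may drop the bounded terms $U_0,W,B$. The remaining operator is bounded relative to $\mathcal N=1-\Delta+|x|^2$. Its commutator with $\mathcal N$ is a polynomial of degree at most two in $(x,\nabla)$ with coefficients in $C_b^\infty$, hence is form bounded by $\mathcal N$. Nelson's commutator theorem \cite[Th.~X.37]{RS} applies.
\end{proof}

The Rashba term defines a parallel transport of spinors along a path $c$, by
\begin{align}
\dot\chi=-im\,\big(\dot c\wedge K(c)\big)\cdot\sigma\,\chi .\label{transport}
\end{align}
Let $\Pi(y,x)\in SU(2)$ be the transport along the segment from $x$ to $y$. We define
\begin{align*}
g(x)\doteq\Pi(x,0),\qquad h_k(x)\doteq g(x+k)^{-1}\,\Pi(x+k,x)\,g(x).
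\end{align*}
Thus $h_k(x)$ is the holonomy of the triangle with vertices $0,x,x+k$. It is smooth in $(x,k)$, and $h_k(0)=\sigma_0$.

\begin{lemma}\label{Lem_hol}
If $K\not\equiv0$, the matrices $h_k(x)$, with $x,k\in\R^3$, generate a dense subgroup of $SU(2)$.
\end{lemma}
\begin{proof}
These matrices form a connected set containing $\sigma_0$, so the closed group they generate is connected. Suppose that it is proper. Then it lies in a circle subgroup, and commutes with $n_0\cdot\sigma$ for some unit vector $n_0$. Define a smooth unit vector field by $n(x)\cdot\sigma=g(x)(n_0\cdot\sigma)g(x)^{-1}$. We have
\[
n(x+k)\cdot\sigma=\Pi(x+k,x)\,\big(n(x)\cdot\sigma\big)\,\Pi(x+k,x)^{-1}.
\]
Differentiation at $k=0$ gives, for all $v\in\R^3$,
\begin{align}
\partial_vn=2m\,(v\wedge K)\wedge n=2m\,\big[(v\cdot n)K-(K\cdot n)v\big].\label{parallel}
\end{align}
In particular, $\partial_vn=-2m(K\cdot n)v$ for $v\perp n$. If $X,Y$ are vector fields orthogonal to $n$, it follows that $[X,Y]\cdot n=X\cdot\partial_Yn-Y\cdot\partial_Xn=0$. By the Frobenius theorem, the planes $n^\perp$ are tangent to a foliation of $\R^3$.

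By the same formula the leaves are totally umbilic. They are complete, being leaves of a foliation of a complete manifold. Hence each leaf is a whole plane or a whole sphere. A sphere is impossible, because its unit normal has no continuous extension to a unit vector field on the enclosed ball. The leaves are therefore disjoint planes, and $n$ is constant. Taking first $v\perp n$ and then $v=n$ in Eq.~\eqref{parallel}, we obtain $K\equiv0$.
\end{proof}

For $T\ge0$, let $\cR_T$ be the set of unitary operators that are strong limits of propagators of controls whose durations tend to $T$. On the unitary group the strong topology is metrizable and the product is continuous. Consequently,
\begin{align}
\cR_T\cR_{T'}\subset\cR_{T+T'},\qquad \{(T,V):V\in\cR_T\}\ \text{ is closed}.\label{closed}
\end{align}
We call \emph{orbital} the unitary operators of the form $V\otimes\sigma_0$.

\begin{theorem}\label{Th_fast}
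Under AS, let $\hbar>0$. If $K\equiv0$, then $\cR_0$ contains every orbital unitary operator. If $K\not\equiv0$, then $\cR_0$ contains every unitary operator on $L^2(\R^3,\C^2)$.
\end{theorem}
\begin{proof}
Rescaling $x$ by $\sqrt{\hbar/m}$ and redefining $K,U_0,W,u$, we may assume $\hbar=m=1$. We use Eq.~\eqref{closed} and the following fact \cite[Th.~VIII.21, VIII.25]{RS}: if self-adjoint operators $A_j,A$ have $\cD$ as a common core and $A_j\to A$ pointwise on $\cD$, then $e^{-iA_j}\to e^{-iA}$ strongly. For smooth real $\phi$ we have, on $\cD$,
\begin{align}
e^{-i\phi}H_0e^{i\phi}=H_0+L_{\nabla\phi}+\tfrac12|\nabla\phi|^2,\qquad
L_X\doteq\tfrac12(X\cdot p+p\cdot X)+(X\wedge K)\cdot\sigma ,\label{conj}
\end{align}
where $p=-i\nabla$ and $H_0$ corresponds to $u=0$.

\emph{Phases.} As $t\to0$, $tH_{u/t}$ tends to $U(x,u)-U_0(x)$ on $\cD$. Hence $e^{ik\cdot x}$ and $e^{iaW}$ belong to $\cR_0$ for $k\in\R^3$ and $a\in\R$. For $k\neq0$ and $t=|k|^2/(4\pi j)$, $j\in\mathbb N$, Eq.~\eqref{conj} gives
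\[
e^{-ik\cdot x/t}e^{-itH_0}e^{ik\cdot x/t}=e^{-i(tH_0+L_k)} .
\]
The unitary group $(\tau_{sk})_{s\in\R}$ defined by $(\tau_k\psi)(x)=\Pi(x,x-k)\psi(x-k)$ preserves $\cD$, and its generator equals $L_k$ there. Thus $\cD$ is a core for $L_k$, and letting $j\to\infty$ we obtain $\tau_k\in\cR_0$. It follows that
\[
\tau_ke^{iaW}\tau_{-k}=e^{iaW(\cdot-k)}\in\cR_0 .
\]
By AS, the translates of $W$ span a dense subspace of $L^2(\R^3,\R)$. The set of real $\phi$ with $e^{i\phi}\in\cR_0$ is closed under sums and almost everywhere limits. It therefore contains all real measurable functions.

\emph{Dilations.} For $a\in\R$, choose a real $\phi_t\in C_0^\infty$ equal to $a|x|^2/2$ for $|x|\le1/t$, and set $F_t=|\nabla\phi_t|^2/(2t^2)$. Trotter's formula and the previous step give $e^{-it(H_0-F_t)}\in\cR_t$. By Eq.~\eqref{conj}, on $\cD$,
\[
t\,e^{-i\phi_t/t}(H_0-F_t)e^{i\phi_t/t}=tH_0+L_{\nabla\phi_t}\longrightarrow aL_x\qquad(t\to0).
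\]
Equation \eqref{transport} gives $x\cdot\nabla g=-i(x\wedge K)\cdot\sigma\,g$, so that $g^{-1}L_xg=\frac12(x\cdot p+p\cdot x)$. Hence the closed semigroup $\cG\doteq g^{-1}\cR_0\,g$ contains all dilations $(D_\varepsilon\psi)(x)=\varepsilon^{-3/2}\psi(x/\varepsilon)$, as well as all scalar phases.

\emph{Fourier transform.} The operator $g^{-1}H_0g$ is the sum of $-\frac12\Delta$ and a first order operator with continuous coefficients. Therefore $\varepsilon^2D_\varepsilon^{-1}g^{-1}H_0gD_\varepsilon\to-\frac12\Delta$ on $\cD$ as $\varepsilon\to0$. The corresponding unitary operators lie in $g^{-1}\cR_{\varepsilon^2}g$, so $e^{i\Delta/2}\in\cG$. Up to a constant phase, $e^{i\Delta/2}=e^{i|x|^2/2}\mathcal Fe^{i|x|^2/2}$, where $\mathcal F$ is the Fourier transform. Thus $\mathcal F\in\cG$.

By Lemma \ref{Lem_gen}(i) in the Appendix, $\cG$ contains all orbital unitary operators. If $K\equiv0$, then $g=\sigma_0$ and the proof is complete. If $K\not\equiv0$, we note that $g^{-1}\tau_kg$ followed by the ordinary translation by $-k$ is the multiplication by $h_k$, which thus belongs to $\cG$. Lemmas \ref{Lem_hol} and \ref{Lem_gen}(ii) show that $\cG$, and hence $\cR_0$, is the whole unitary group.
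\end{proof}

\section{Time-optimal control of the quantum dynamics}

Let $\psi_0,\psi_1$ be normalized wave functions. We say that $\psi_1$ is \emph{reachable from $\psi_0$ in time $T$} if there are controls, with durations tending to $T$, that steer $\psi_0$ to states converging to $\psi_1$ in $L^2$. The minimal time $T^\hbar(\psi_0,\psi_1)\in[0,\infty]$ is the infimum of such $T$.

We denote the mean spin by $s(\psi)\doteq\langle\psi,\sigma\psi\rangle$. It ranges over the closed unit ball of $\R^3$. We define
\begin{align*}
\cB\doteq\overline{\conv}\,\{-2B(x):x\in\R^3\},\qquad
\Gamma\doteq\{(n,\,b\wedge n):n\in S^2,\ b\in\cB\}\subset\R^6 ,
\end{align*}
and $M\doteq\max_{b\in\cB}|b|=2\sup_x|B(x)|$. The sets $\Gamma$ and $\conv\Gamma$ are compact.

\begin{theorem}\label{Th_Q}
Under AS, let $\hbar>0$. If $K\not\equiv0$, then $T^\hbar(\psi_0,\psi_1)=0$. If $K\equiv0$, then $\psi_1$ is reachable from $\psi_0$ in time $T$ if and only if there is a Lipschitz curve $d:[0,T]\to\R^3$ from $s(\psi_0)$ to $s(\psi_1)$ such that
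\begin{align}
\big(d(t),\dot d(t)\big)\in\conv\Gamma\qquad\text{for a.e. }t.\label{Q_incl}
\end{align}
\end{theorem}

We denote by $\TQ(d_0,d_1)$ the minimal time from $d_0$ to $d_1$ for Eq.~\eqref{Q_incl}. For $K\equiv0$, the theorem gives $T^\hbar(\psi_0,\psi_1)=\TQ(s(\psi_0),s(\psi_1))$. The function $\TQ$ depends only on $\cB$, and not on $\hbar$, $m$, $U_0$ or $W$.

\begin{proof}
The first statement follows from Th.~\ref{Th_fast}. Let $K\equiv0$ and $b(x)=-2B(x)$. Then $H_u/\hbar=S_u\otimes\sigma_0+\frac12b\cdot\sigma$, where $S_u$ is a scalar self-adjoint operator. For a normalized $\psi$, let $n(x)=\psi^\dag\sigma\psi/|\psi|^2\in S^2$ be the local spin, defined where $\psi\ne0$. We write
\begin{align}
s(\psi)=\int n\,|\psi|^2\dif x,\qquad w(\psi)\doteq\int b\wedge n\,|\psi|^2\dif x .\label{sw}
\end{align}

\emph{Necessity.} Since $S_u$ commutes with $\sigma$, every solution satisfies $\frac{\mathrm d}{\mathrm dt}s(\psi)=w(\psi)$. This is a direct computation for data in the domain of $H_u$, and its integrated form extends to all data by density. By Eq.~\eqref{sw}, the $M$-Lipschitz curve $s(\psi(t))$ satisfies Eq.~\eqref{Q_incl}. That condition is equivalent to requiring that the average of $(d,\dot d)$ over every interval belongs to $\conv\Gamma$, so it is preserved by uniform limits. The Arzel\`a--Ascoli theorem provides the required curve.

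\emph{Sufficiency.} We first establish three facts.

(a) The operator $Z_\tau\doteq e^{-i\tau b\cdot\sigma/2}$ belongs to $\cR_\tau$. Indeed, by Trotter's formula \cite[Th.~VIII.31]{RS} it is the strong limit of $(e^{i\tau S_0/j}e^{-i\tau H_0/(\hbar j)})^j$, and the first factor is in $\cR_0$ by Th.~\ref{Th_fast}. Since $Z_\tau$ preserves $|\psi|^2$ and rotates $n(x)$ with angular velocity $b(x)$,
\[
|s(Z_\tau\psi)-s(\psi)-\tau w(\psi)|\le M^2\tau^2/2 .
\]

(b) Let $\rho(d)=\frac12(\sigma_0+d\cdot\sigma)$. For normalized $\psi,\psi'$ there is an orbital unitary operator $V$ with
\[
\|V\psi-\psi'\|=\big\|\rho(s(\psi))^{1/2}-\rho(s(\psi'))^{1/2}\big\|_{\mathrm{HS}} .
\]
This is the usual equivalence of purifications \cite{Uhlmann}. Regard the two components of $\psi$ as the columns of a map $\Psi:\C^2\to L^2(\R^3)$. Then $\Psi^*\Psi$ is the transpose of $\rho(s(\psi))$, and $\Psi=J(\Psi^*\Psi)^{1/2}$ for an isometry $J$. Define $J'$ in the same way and choose $V$ with $VJ=J'$. We note that $\rho(d)^{1/2}$ is uniformly continuous for $|d|\le1$ and smooth for $|d|<1$.

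(c) For $(d,w_0)\in\conv\Gamma$ and $\tau>0$ there is a normalized $\psi$ with $s(\psi)=d$ and $|w(\psi)-w_0|\le\tau$. By the definition of $\cB$, there is a finite convex combination with $\sum\lambda_an_a=d$ and $|\sum\lambda_ab(x_a)\wedge n_a-w_0|\le\tau/2$. We take $\psi=\sum\sqrt{\lambda_a}\,f_a\otimes\chi_a$, where $\chi_a$ is a unit spinor with spin $n_a$. The $f_a$ are normalized, with disjoint supports sufficiently close to the points $x_a$.

For $T=0$ the claim follows from (b) and Th.~\ref{Th_fast}. Let $T>0$ and let $d$ satisfy Eq.~\eqref{Q_incl}. The set $\conv\Gamma$ contains the origin, because $\Gamma=-\Gamma$. For small $\eta>0$, we convolve $d$ with a smooth probability density supported in $[-\eta,\eta]$ and multiply the result by $1-\eta$. By convexity, we obtain a smooth solution $\tilde d$ of Eq.~\eqref{Q_incl} on $[\eta,T-\eta]$, with $|\tilde d|\le1-\eta$.

Set $\tau=(T-2\eta)/N$ and $t_j=\eta+j\tau$. Let $\varphi_j$ be the state given by (c) for the value and the derivative of $\tilde d$ at $t_j$. By (a), $s(Z_\tau\varphi_j)=s(\varphi_{j+1})+O(\tau^2)$. By (b), there are orbital unitary operators $V_j$ with
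\[
\|V_jZ_\tau\varphi_j-\varphi_{j+1}\|=O(\tau^2),
\]
where the constants depend on $\eta$ but not on $j$ or $N$. The product $V_{N-1}Z_\tau\cdots V_0Z_\tau$ belongs to $\cR_{T-2\eta}$ and maps $\varphi_0$ to $\varphi_N+O(\tau)$. Two more applications of (b) take $\psi_0$ to $\varphi_0$ and $\varphi_N$ to $\psi_1$, with errors that vanish as $\eta\to0$, uniformly in $N$. We let $N\to\infty$ and then $\eta\to0$.
\end{proof}

Convexity also gives a formula for the optimal value of the spin part of the goal functional of \cite{Morandi}, when the control has no cost.

\begin{corollary}
Under AS, let $K\equiv0$, $T>0$ and $d_T\in\R^3$. For every $\hbar>0$,
\begin{align*}
\sup_u\ d_T\cdot s(\psi(T))=\inf_{\xi}\left\{\xi(0)\cdot s(\psi_0)+\int_0^T\max_{b\in\cB}\big|\dot\xi-b\wedge\xi\big|\dif t\right\},
\end{align*}
where $\xi$ ranges over the $C^1$ curves in $\R^3$ with $\xi(T)=d_T$.
\end{corollary}
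\begin{proof}
For measurable $(d,w):[0,T]\to\conv\Gamma$, set $y(t)=s(\psi_0)+\int_0^tw$ and
\[
\mathcal L\doteq\xi(0)\cdot s(\psi_0)+\int_0^T(\dot\xi\cdot d+\xi\cdot w)\dif t=d_T\cdot y(T)+\int_0^T\dot\xi\cdot(d-y)\dif t .
\]
The infimum over $\xi$ is $-\infty$ unless $d=y$. By Th.~\ref{Th_Q} and the Lipschitz bound on $s(\psi(t))$, $\sup_{(d,w)}\inf_\xi\mathcal L$ is therefore the left side. Pointwise maximization in the first expression shows that $\inf_\xi\sup_{(d,w)}\mathcal L$ is the right side. The pairs $(d,w)$ form a weak-$*$ compact convex set, and $\mathcal L$ is affine and continuous in each argument. The minimax theorem \cite{Sion} gives the equality.
\end{proof}

\subsection{Minimal time for the classical deterministic dynamics}

The limit model of \cite{Morandi} is
\begin{align}
\dot x=\frac pm,\qquad \dot p=-\nabla_xU(x,u),\qquad \dot n=2\,(p\wedge K-B)\wedge n,\qquad n\in S^2 .\label{Cl_dyn}
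\end{align}
We define reachability and minimal time as above, with convergence in $\R^6\times S^2$.

\begin{lemma}\label{Lem_Cl}
If $K\not\equiv0$, the minimal time between any two states of Eq.~\eqref{Cl_dyn} is zero. If $K\equiv0$, the minimal time from $(x_0,p_0,n_0)$ to $(x_1,p_1,n_1)$ equals the minimal time $\TC(n_0,n_1)$ for exact transfer by
\begin{align}
\dot n=\beta(t)\wedge n,\qquad \beta\ \text{measurable with values in }\cB.\label{Cl_incl}
\end{align}
\end{lemma}
\begin{proof}
Every smooth path $x(t)$ is produced by the continuous control $(u_1,u_2,u_3)=-m\ddot x-\nabla U_0(x)$, $u_4=0$, which can be approximated by piecewise constant controls. The final spin depends continuously on the path in $W^{1,1}$. Corners can be smoothed, and the end velocities prescribed, by perturbations that are arbitrarily small in this norm.

Let $K\not\equiv0$. If a polygonal path from $x_0$ to $x_1$ is traveled in a time tending to zero, the spin rotation tends to the one induced by Eq.~\eqref{transport}. Passing through the origin and inserting the triangles of Lemma \ref{Lem_hol}, we obtain a dense set of rotations.

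Let $K\equiv0$. The $\cB$-valued functions on $[0,T]$ form a weak-$*$ compact set, on which the solution of Eq.~\eqref{Cl_incl} depends continuously. By rapid switching among finitely many positions, the functions $-2B(x(t))$, with $x$ smooth and with prescribed end data, are dense in this set. The claim follows.
\end{proof}

\section{Classical limit of the minimal time}

For $K\not\equiv0$ the two minimal times agree. From now on $K\equiv0$. Let $\varphi_0^\hbar,\varphi_1^\hbar$ be normalized coherent states centered at $(x_0,p_0)$ and $(x_1,p_1)$, and let $\chi_0,\chi_1$ be unit spinors with spins $n_0,n_1$. By Th.~\ref{Th_Q},
\[
T^\hbar(\varphi_0^\hbar\otimes\chi_0,\ \varphi_1^\hbar\otimes\chi_1)=\TQ(n_0,n_1)\qquad\text{for every }\hbar>0,
\]
while the deterministic model predicts $\TC(n_0,n_1)$. For $y\in S^2$ we define
\[
R_y\doteq\max_{b\in\cB}|b\wedge y|,\qquad R\doteq\min_{y\in S^2}R_y ,
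\]
and we fix a minimizer $e$. Thus $R$ is the radius of the thinnest circular cylinder that contains $\cB$ and whose axis passes through the origin. We denote the standard basis by $e_1,e_2,e_3$. Our main result is the following.

\begin{theorem}\label{Th_main}
Under AS, let $K\equiv0$ and $B\not\equiv0$.
\begin{enumerate}
\item[(i)] If $R>0$, then $\TQ(e,-e)=\pi/R$.
\item[(ii)] For all $n_0,n_1\in S^2$,
\begin{align}
\TQ(n_0,n_1)\le\TC(n_0,n_1)\le\frac\pi2\,\TQ(n_0,n_1)+\frac{15\pi}{M}.\label{main}
\end{align}
\item[(iii)] Let $B=B_0e_3+B_1(x)$, with $B_1$ fixed. Let $\mathcal C$ be the closed convex hull of the projections of the values of $B_1$ on the plane $e_3^\perp$, and assume that $\mathcal C$ is not a point. Denote its circumradius by $r$ and its perimeter by $P$ (twice the length, for a segment). Then
\begin{align*}
\lim_{|B_0|\to\infty}\TQ(e_3,-e_3)=\frac{\pi}{2r},\qquad
\lim_{|B_0|\to\infty}\TC(e_3,-e_3)=\frac{\pi^2}{P}.
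\end{align*}
\end{enumerate}
\end{theorem}

We discuss some consequences before the proof. In (iii), the ratio $\TC/\TQ$ tends to $2\pi r/P$, which is strictly larger than one unless $\mathcal C$ is a disk. For a segment it equals $\pi/2$. Since $M\to\infty$ in this limit, the factor $\pi/2$ in Eq.~\eqref{main} cannot be lowered, even if $15\pi$ is replaced by a larger constant.

An explicit example is the divergence-free field $B=-\frac12(\sin x_3,0,\omega)$, for which $\cB$ is the segment with ends $\omega e_3\pm e_1$. For $0<\omega<1$,
\[
\TQ(e_3,-e_3)=\pi,\qquad \TC(e_3,-e_3)=\frac{2\pi}{\sqrt{1+\omega^2}} .
\]
The first value follows from Lemma \ref{Lem_flip} below, applied to the two ends with equal weights. The optimal mean spin $\cos t\,e_3$ runs along a diameter of the ball. The second value is the duration of the optimal trajectories in \cite[Th.~1, T11]{BM}. The ratio tends to $2$ as $\omega\to0$, so the additive term in Eq.~\eqref{main} cannot be omitted.

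The proof has three steps. In step $I$ we bound the quantum speed and construct a trajectory that attains the bound. In step $II$ we use the same field values to construct a classical control, which loses at most the factor $\pi/2$ and a time $15\pi/M$. In step $III$ we average over the fast precession. We write $\angle$ for the distance on $S^2$, and $\Rot(v,\varepsilon)$ for the right-handed rotation by the angle $\varepsilon$ about $v$.

\subsection*{$I:$ The optimal quantum spin flip}

\begin{lemma}\label{Lem_flip}
Let $y\in S^2$. If a solution of Eq.~\eqref{Q_incl} joins $n_0\in S^2$ to $n_1\in S^2$ in time $T$, then
\begin{align}
|\angle(n_1,y)-\angle(n_0,y)|\le R_yT .\label{speed}
\end{align}
Suppose that $R_y>0$ and that there are $b_1,\dots,b_N\in\cB$ and weights $\lambda_a>0$, with sum one, such that
\begin{align}
|b_a\wedge y|=R_y,\qquad\sum_{a=1}^N\lambda_a\,(b_a\cdot y)\,b_a^\perp=0,\qquad b^\perp\doteq b-(b\cdot y)y .\label{balance}
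\end{align}
Then $\TQ(y,-y)=\pi/R_y$. If $R>0$, Eq.~\eqref{balance} can be satisfied for $y=e$ with $N\le3$.
\end{lemma}
\begin{proof}
On $\Gamma$ we have $|y\cdot(b\wedge n)|=|n\cdot(y\wedge b)|\le R_y\sqrt{1-(n\cdot y)^2}$. By concavity, $z=d\cdot y$ satisfies $|\dot z|\le R_y\sqrt{1-z^2}$ along Eq.~\eqref{Q_incl}. Hence $\arccos(\kappa z)$ is $R_y$-Lipschitz for $0<\kappa<1$. The limit $\kappa\to1$ gives Eq.~\eqref{speed}.

Assume Eq.~\eqref{balance}, and consider the unit vectors
\[
n_a(t)=\cos(R_yt)\,y+\frac{\sin(R_yt)}{R_y}\,b_a\wedge y .
\]
Since $b_a\wedge(b_a\wedge y)=(b_a\cdot y)b_a^\perp-R_y^2y$, we have
\begin{align}
b_a\wedge n_a=\dot n_a+\frac{\sin(R_yt)}{R_y}\,(b_a\cdot y)\,b_a^\perp .\label{cancel}
\end{align}
The last terms cancel in the weighted sum. Thus $d=\sum\lambda_an_a$ solves Eq.~\eqref{Q_incl} and joins $y$ to $-y$ in time $\pi/R_y$. This is optimal by Eq.~\eqref{speed}.

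Finally, let $y=e$ and let $\cB'$ be the compact set of $b\in\cB$ with $|b\wedge e|=R$. Suppose that the origin is not in the convex hull of $\{(b\cdot e)b^\perp:b\in\cB'\}$. Then some $v\perp e$ satisfies $(b\cdot e)(b\cdot v)>0$ on $\cB'$. A small tilt of $e$ toward $v$ decreases $|b\wedge e|^2=|b|^2-(b\cdot e)^2$ uniformly on a neighborhood of $\cB'$, and leaves it below $R^2$ on the rest of $\cB$. This contradicts the choice of $e$. Carath\'eodory's theorem in the plane $e^\perp$ gives $N\le3$.
\end{proof}

This proves Th.~\ref{Th_main}(i). Equation \eqref{cancel} also explains the speed-up. Its last term is the Larmor precession, which carries a classical spin away from the orientation of maximal torque. For a wave packet split among the fields $b_a$ these terms cancel in the mean spin, and an orbital operation restores the favorable orientations in negligible time.

\subsection*{$II:$ Construction of a classical control}

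A rotation is \emph{available in time $t$} if it is produced by Eq.~\eqref{Cl_incl} in a time not exceeding $t$. A constant $b\in\cB\setminus\{0\}$, applied for a time $t\le\pi/|b|$, moves $y\in S^2$ by an angle $\delta$ such that
\begin{align}
\sin\frac\delta2=\frac{|b\wedge y|}{|b|}\,\sin\frac{|b|t}2\ \ge\ \frac{|b\wedge y|\,t}{\pi}.\label{arc}
\end{align}

\begin{lemma}\label{Lem_roll}
Let $R>0$. Every $\delta\in[0,\pi]$ can be written as $\delta_1+\delta_2$, where $\delta_i=\angle(e,G_ie)$ and $G_i$ is a rotation available in time $\pi\delta_i/(2R)$.
\end{lemma}
\begin{proof}
We take Eq.~\eqref{balance} with $y=e$ and with the smallest possible $N$.

Suppose first that the numbers $b_a\cdot e$ are neither all positive nor all negative. We claim that $\cB$ contains a vector $b\perp e$ with $|b|\ge R/\sqrt2$. This is clear if one of the numbers is zero. Otherwise one of the signs occurs exactly once, say for $a=1$. By Eq.~\eqref{balance}, $b_1^\perp$ is a positive combination of the other $b_a^\perp$, so $b_1^\perp\cdot b_a^\perp>0$ for some $a\neq1$. The segment from $b_1$ to $b_a$ meets $e^\perp$ at a point $b=\kappa b_1^\perp+(1-\kappa)b_a^\perp$, and $|b|^2\ge(\kappa^2+(1-\kappa)^2)R^2\ge R^2/2$. This proves the claim. The constant control $b$ moves $e$ by $\delta$ in time at most $\sqrt2\,\delta/R\le\pi\delta/(2R)$, and we take $\delta_2=0$.

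In the remaining case we may assume $b_a\cdot e>0$ for all $a$, since a rotation moves $e$ and $-e$ by the same angle. Set $v_a=b_a/|b_a|$ and $\theta_a=\angle(v_a,e)\in(0,\pi/2)$, so that $\sin\theta_a=R/|b_a|$. By Eq.~\eqref{balance} and the minimality of $N$, either $N=2$ and $e$ lies on the arc $v_1v_2$, or $N=3$ and $e$ is interior to the spherical triangle $v_1v_2v_3$. We number the vertices counterclockwise around $e$ and extend the numbering periodically.

For $k\ge1$, let $c$ be the geodesic polygon $e\to v_1\to\dots\to v_k\to e$, parametrized by arc length, and let $\ell_k$ be its length. At $v_j$ it turns left by an angle $\varepsilon_j\in[0,\pi]$, where a reversal counts as a left turn by $\pi$. The rotation
\[
G=\Rot(v_k,\varepsilon_k)\cdots\Rot(v_1,\varepsilon_1)
\]
is available in time $\sum_j\varepsilon_j/|b_j|=R^{-1}\sum_j\varepsilon_j\sin\theta_j$. We claim that
\begin{align}
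e\cdot Ge=\cos\ell_k,\qquad\sum_{j=1}^k\varepsilon_j\sin\theta_j\le\frac\pi2\,\ell_k .\label{roll}
\end{align}

Let $F\in SO(3)$ be the frame with columns $c,c',c\wedge c'$. Along a geodesic arc of length $l$, $F$ is multiplied on the right by $\Rot(e_3,l)$. At the vertex $v_j$ it is multiplied on the left by $\Rot(v_j,\varepsilon_j)$. Hence $F(\ell_k)=GF(0)\Rot(e_3,\ell_k)$. The first column reads $G^{-1}e=\cos\ell_k\,e+\sin\ell_k\,c'(0)$, which gives the identity in Eq.~\eqref{roll}.

For the inequality, we use spherical coordinates $(\theta,\phi)$ with pole $e$, and the associated unit vectors $\hat\theta,\hat\phi$. The polygon never moves clockwise around $e$, so $c'=\sin\alpha\,\hat\theta+\cos\alpha\,\hat\phi$ with $|\alpha|\le\pi/2$. On each arc, away from $e$, the geodesic equations are $\theta'=\sin\alpha$ and $\alpha'=\cos\alpha\cot\theta$. Therefore
\[
(\alpha\sin\theta)'=\cos\theta\,(\alpha\sin\alpha+\cos\alpha)\le\frac\pi2 .
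\]
The function $\alpha\sin\theta$ vanishes at both ends of the polygon and is continuous at any passage through $e$. At $v_j$ it jumps by $-\varepsilon_j\sin\theta_j$. Integration completes the proof of Eq.~\eqref{roll}.

Set $\ell_0=0$, with $G$ the identity for $k=0$. We have $\ell_k\to\infty$, and the triangle inequality gives $0\le\ell_{k+1}-\ell_k\le2\theta_{k+1}$. Choose $k$ with $\ell_k\le\delta<\ell_{k+1}$, and take $G_1=G$ and $\delta_1=\ell_k$. The remainder satisfies $\delta_2<2\theta_{k+1}$. By Eq.~\eqref{arc}, the constant control $b_{k+1}$ moves $e$ by exactly $\delta_2$ at some time $t\le\pi/|b_{k+1}|$, and $\delta_2\ge2Rt/\pi$. This provides $G_2$.
\end{proof}

\begin{lemma}\label{Lem_upper}
Let $R>0$. For all $n_0,n_1\in S^2$,
\[
\TC(n_0,n_1)\le\frac{\pi}{2R}\,|\angle(n_1,e)-\angle(n_0,e)|+\frac{15\pi}M .
\]
\end{lemma}
\begin{proof}
Choose $b_*\in\cB$ with $|b_*|=M$, and set $e_*=\pm b_*/M$ with $e_*\cdot e\ge0$. Then $\angle(e_*,e)\le\eta\doteq\arcsin(R/M)$. Every rotation about $e_*$ is available in time $2\pi/M$. We call $\angle(n,e_*)$ the colatitude of $n$.

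Suppose that a rotation available in time $t$ moves $e_*$ by at least $|\theta-\theta'|$, where $\theta,\theta'\in[0,\pi]$. Then any point of colatitude $\theta$ can be steered to colatitude $\theta'$ in time at most $t+2\pi/M$. Indeed, by stopping earlier we obtain a rotation $G$ with $\angle(e_*,G^{-1}e_*)=|\theta-\theta'|$. A great circle through $e_*$ and $G^{-1}e_*$ contains a point $n'$ at distance $\theta$ from the first and $\theta'$ from the second. We rotate the given point to $n'$ about $e_*$, and then apply $G$.

Let $\delta=|\angle(n_1,e)-\angle(n_0,e)|$. The colatitudes of $n_0$ and $n_1$ differ by at most $\delta+2\eta$. The rotations $G_i$ of Lemma \ref{Lem_roll} move $e_*$ by at least $\delta_i-2\eta$. After using each of them once, a difference of at most $6\eta$ remains. By the definition of $R$, some $b\in\cB$ satisfies $|b\wedge e_*|\ge R$. By Eq.~\eqref{arc}, it moves $e_*$ by at least $2\eta$ in time $\pi/M$. Three such steps reach the colatitude of $n_1$, and a last rotation about $e_*$ reaches $n_1$. We have used six rotations about $e_*$, so the total time is at most $\pi\delta/(2R)+3\pi/M+12\pi/M$.
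\end{proof}

We can now prove Th.~\ref{Th_main}(ii). The first inequality holds because every solution of Eq.~\eqref{Cl_incl} solves Eq.~\eqref{Q_incl}. If $R>0$, the second follows from Lemma \ref{Lem_upper} and from Eq.~\eqref{speed} with $y=e$. If $R=0$, then $\cB\subset\R e$. By Eq.~\eqref{speed}, either $\TQ=\infty$, or $n_0\cdot e=n_1\cdot e$ and $\TC\le2\pi/M$.

\subsection*{$III:$ Limit of a strong bias field}

We write $\cB=\omega e_3+\cB_1$, with $\omega=-2B_0$ and $\cB_1$ fixed. The projection of $\cB_1$ on $e_3^\perp$ has circumradius $2r$ and perimeter $2P$.

We begin with the quantum time. Since $R\le R_{e_3}=O(1)$, we have $|e\wedge e_3|=O(1/|\omega|)$. We may thus assume that $e$ is the direction of $e_3+c/\omega$, with $c\perp e_3$ bounded. For any unit vector $y$ of this form, and $b\in\cB_1$,
\[
|(\omega e_3+b)\wedge y|=|(b-c)\wedge e_3|+O(1/|\omega|),
\]
uniformly for bounded $c$. Maximizing over $b$ and minimizing over $c$, we obtain $R\to2r$. Since $M\to\infty$, Lemma \ref{Lem_upper} gives, for large $|\omega|$,
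\begin{align}
\TQ(n,n')\le\TC(n,n')\le C\big(\angle(n,n')+1/|\omega|\big),\qquad n,n'\in S^2,\label{local}
\end{align}
with $C$ independent of $\omega$. By concatenation of trajectories and by part (i),
\[
\TQ(e_3,-e_3)=\TQ(e,-e)+O(1/|\omega|)\longrightarrow\frac\pi{2r}.
\]

For the classical time, let $\xi_\phi=(\cos\phi,\sin\phi,0)$ and $q(\phi)=\max_{b\in\cB_1}b\cdot\xi_\phi$. By Cauchy's perimeter formula, the mean of $q$ over a period is $P/\pi$.

Consider flips with $|\omega_j|\to\infty$, durations $T_j\to T<\infty$, and controls $\omega_je_3+\beta_j(t)$. We extend $\beta_j$ to $[0,T+1]$ with values in $\cB_1$. In the frame rotating about $e_3$ with frequency $\omega_j$, the spin is driven by $\tilde\beta_j=\Rot(e_3,-\omega_jt)\beta_j$, and $\xi_\phi\cdot\tilde\beta_j(t)\le q(\phi+\omega_jt)$. Along a subsequence, $\tilde\beta_j$ has a weak-$*$ limit $\tilde\beta$ and the trajectories converge uniformly. The limit trajectory is driven by $\tilde\beta$ and joins $e_3$ to $-e_3$ in time $T$. Testing with a countable dense set of angles $\phi$, we obtain $|\tilde\beta\wedge e_3|\le P/\pi$ almost everywhere. As in Eq.~\eqref{speed}, this implies $T\ge\pi^2/P$.

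Conversely, choose a measurable $2\pi$-periodic function $\beta^*(\phi)\in\cB_1$ that attains $q(\phi)$. Let $a\in\R^3$ be the mean of $\Rot(e_3,-\phi)\beta^*(\phi)$, so that $a_1=P/\pi$. We set $\omega'=\omega+a_3$ and apply the control $\omega e_3+\beta^*(\omega't)$. In the frame rotating with frequency $\omega'$, the field is $\Rot(e_3,-\omega't)\beta^*(\omega't)-a_3e_3$, which converges weak-$*$ to $(a_1,a_2,0)$. At the time $\pi/\sqrt{a_1^2+a_2^2}\le\pi^2/P$, the spin starting from $e_3$ is therefore $-e_3+o(1)$. By Eq.~\eqref{local}, the flip is completed in an additional time $o(1)$. This concludes the proof of Th.~\ref{Th_main}. \hfill$\square$

\section{Conclusions}

We have determined the minimal time for approximate state transfer in the model of \cite{Morandi}, with static fields and a four-parameter potential of unrestricted amplitude. Any nonzero Rashba field satisfying AS makes this time vanish. Without Rashba coupling, the problem reduces exactly to the convex hull of the classical spin dynamics. The reduced problem does not contain $\hbar$, so the gap between the quantum and the classical time persists in the classical limit. Up to an additive term $15\pi/M$, the gap is at most a factor $\pi/2$, and this factor is optimal. We have not estimated the amplitudes needed to approach the quantum time, and the additive constant has not been optimized.

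\appendix
\section{Generation of the unitary group}

\begin{lemma}\label{Lem_gen}
Let $\cG$ be a strongly closed subsemigroup of the unitary group of $L^2(\R^3,\C^2)$. Assume that $\cG$ contains the Fourier transform and the multiplication by $e^{i\phi}$ for every real measurable $\phi$.
\begin{enumerate}
\item[(i)] $\cG$ contains all orbital unitary operators.
\item[(ii)] Assume also that $\cG$ contains the multiplications by a family of continuous maps $h_k:\R^3\to SU(2)$, with $h_k(0)=\sigma_0$, whose values generate a dense subgroup of $SU(2)$. Then $\cG$ is the whole unitary group.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathfrak g$ be the set of bounded self-adjoint $X$ such that $e^{itX}\in\cG$ for all $t\in\R$. By the Lie product and commutator formulas, $\mathfrak l=\mathfrak g+i\mathfrak g$ is a norm closed complex Lie algebra, whose self-adjoint part is $\mathfrak g$. Every unitary operator has the form $e^{iX}$ with $X$ bounded and self-adjoint, and is a strong limit of operators $e^{iX_j}$, where the $X_j$ are finite rank compressions of $X$. It therefore suffices to show that $\mathfrak g$ contains the self-adjoint operators of finite rank, on the orbital factor for (i) and on the whole space for (ii).

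(i) We omit the factor $\sigma_0$. The set $\mathfrak g$ contains the indicator functions. Since $\mathcal F^{-1}=\mathcal F^3\in\cG$, it also contains the Fourier multiplier $X=e^{\Delta}$, whose integral kernel $\gamma(x-y)$ is bounded and strictly positive. For disjoint cubes $E,F$,
\[
Y\doteq-[1_E,[1_F,X]]=1_EX1_F+1_FX1_E,\qquad Y+[1_E,Y]=2\cdot1_EX1_F .
\]
Thus $1_EX1_F\in\mathfrak l$. Suppose that $f\in L^2(\R^6)$ is orthogonal to the kernels of all these operators. Then $f(x,y)\gamma(x-y)$ has zero integral over every such $E\times F$. By Lebesgue differentiation off the diagonal, $f=0$ almost everywhere. Hence these kernels span a dense subspace of $L^2(\R^6)$, and $\mathfrak l$ contains all Hilbert--Schmidt operators on $L^2(\R^3)$.

(ii) Let $(f_l)_{l\ge1}$ be any orthonormal basis of $L^2(\R^3)$, and let $Q$ be the projection onto $f_1$. Fix $x_0$ and $k$. Choose an orbital unitary operator $V_j$ such that $V_jf_1$ is supported within distance $1/j$ of $x_0$, and $V_jf_2,\dots,V_jf_j$ are supported within distance $1/j$ of the origin. Testing on the vectors $f_l\otimes\chi$, we find
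\[
V_j^{-1}h_kV_j\longrightarrow Q\otimes h_k(x_0)+(1-Q)\otimes\sigma_0\qquad\text{strongly}.
\]
The matrices $h\in SU(2)$ with $Q\otimes h+(1-Q)\otimes\sigma_0\in\cG$ form a closed subsemigroup of a compact group, hence a subgroup. It contains all the $h_k(x_0)$, so it is $SU(2)$. Together with (i), this gives $Q\otimes\sigma_\mu\in\mathfrak g$ for $\mu=0,\dots,3$ and for every rank one projection $Q$. The real span of these operators contains all self-adjoint operators of finite rank.
\end{proof}

\end{document}
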